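# A Data-Rate Theorem for Learning the Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many simulator queries are needed to learn a Kalman filter that tracks an unknown open-loop unstable system for $N$ steps. Each query returns the cost difference of two filters on one rollout, as in receding-horizon policy gradient. For a generic spectrum, the minimax number of queries is asymptotically $\Theta(n\,h(A)\,N)$, where $n$ is the state dimension, $h(A)$ is the topological entropy, and the implied constants are universal. The lower bound allows arbitrary adaptivity, gains and rollout lengths. The matching algorithm also returns parameters $\epsilon$-close to the optimal ones, at an additive cost of $O(\epsilon^{-2})$ queries.

## 1. Introduction

Policy gradient (PG) methods learn controllers from cost evaluations, and their behavior under state feedback is by now well understood [3]. Zhang, Hu and Başar [1] extended this program to Kalman filtering (KF). Their receding-horizon method, developed further in [2], tunes both matrices of a filter $\hat x_{t+1}=A_L\hat x_t+B_Ly_t$ through a two-point oracle. It comes with an $\tilde O(\epsilon^{-2})$ bound for bringing these matrices within $\epsilon$ of the optimum, and it allows the system to be open-loop unstable. Other guarantees for learned filters assume stable dynamics [4], [5], [7] or known system matrices [6].

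On an unstable system, however, accurate parameters do not give accurate estimates. The optimal filter cancels the growing state exactly, whereas a nearby filter typically diverges after $O(\log\epsilon^{-1})$ steps. We therefore ask: *how many queries does it take to learn a filter that keeps tracking for $N$ steps?*

We show that the answer is governed by the topological entropy $h(A)$, which also governs control over rate-limited channels [8], [9]. Tracking for $N$ steps requires about $n\,h(A)N$ nats of information about the system. A query returns an exact real number, yet it supplies only $O(\log 2n)$ nats on average, and only $O(1)$ nats when the modes are excited independently. Conversely, for a generic spectrum, we construct a learner that extracts a constant number of useful nats per query. To our knowledge, these are the first bounds on the query cost of the tracking horizon.

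The closest earlier result is due to Ding, Peres, Ranade and Zhai [10]. They proved that a scalar system observed through multiplicative noise cannot be stabilized if it grows fast enough. We borrow their device of revealing an order of magnitude as side information. Our setting requires a matrix version that covers adaptively chosen quadratic forms and has dimension-free constants. We obtain it by combining random projections, log-concavity and a direct-sum argument of the kind used in distributed estimation [14]. General zeroth-order lower bounds [11], [12] do not address the tracking horizon. Exponential growth with the horizon is known for the variance of particular PG estimators [13], whereas our bounds concern the best possible learner.

### 1.1 Notations

We write $\|X\|$, $\|X\|_F$ and $X^\dagger$ for the spectral norm, Frobenius norm and pseudoinverse, and $\mathbf I$ for the identity. Symmetric matrices are compared in the semidefinite order. For a random vector, $\|z\|_{L^2}:=(\mathbb E\|z\|^2)^{1/2}$. Mutual information and differential entropy are $I(\cdot;\cdot)$ and $\mathsf H(\cdot)$, in nats. The standard information inequalities we use are in [17].

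Let $e^{a_1}>\dots>e^{a_r}>1$ be the distinct moduli of the unstable eigenvalues of $A$, and let $n_j$ eigenvalues, counted with multiplicity, have modulus $e^{a_j}$. Define
$$h(A):=\sum_j n_ja_j,\qquad h_2(A):=\sum_j n_j^2a_j .$$

## 2. Preliminaries

### 2.1 Infinite-Horizon Kalman Filtering

A plant $\mathcal P=(A,C,W,V,X_0)$ generates
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The vectors $x_0,w_t,v_t$ are independent centered Gaussians with covariances $X_0,W,V>0$, and $(C,A)$ is observable. Unlike [1], we take $x_0$ to have mean zero and start all filters at $\hat x_0=0$. Put $X_t:=\mathbb E[x_tx_t^\top]$.

The steady-state KF has parameters $(A_L^*,B_L^*)=(A-L^*C,L^*)$, where
$$L^*=A\Sigma^*C^\top(V+C\Sigma^*C^\top)^{-1}$$
and $\Sigma^*$ is the stabilizing solution of the filter Riccati equation. We denote its output by $\hat x_t^*$. The gain $L^*$ is the limit of the time-varying Kalman gains [16]. It depends smoothly on $(A,C,W,V)$ by the implicit function theorem.

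### 2.2 Finite-Horizon Tracking

The error $e_t=x_t-\hat x_t$ of a filter $(A_L,B_L)$ obeys
$$e_{t+1}=A_Le_t+(A-B_LC-A_L)x_t+w_t-B_Lv_t.\tag{2.1}$$
The second term vanishes for the KF, but it can grow exponentially under an arbitrarily small parameter error.

**Definition 2.1.** A filter is *$(\epsilon,N)$-accurate* if $\|[A_L\ B_L]-[A_L^*\ B_L^*]\|\le\epsilon$ and, on a fresh trajectory, $\max_{t\le N}\|\hat x_t-\hat x_t^*\|_{L^2}\le\epsilon$.

### 2.3 Two-Point Oracle

A *query* specifies a length $t\ge1$, filter parameters for stages $0,\dots,t-2$, and two choices of parameters for stage $t-1$. The simulator draws a fresh trajectory and returns the difference of the two empirical costs,
$$Y=\|x_t-\hat x_t^+\|^2-\|x_t-\hat x_t^-\|^2=u^\top(x_t-\bar x),\tag{2.2}$$
where $u=2(\hat x_t^--\hat x_t^+)$ and $\bar x=(\hat x_t^++\hat x_t^-)/2$. A *learner* chooses queries using earlier answers and private randomness. The gradient estimate in [1, Algorithm 2] is one such answer, rescaled and multiplied by the perturbation direction.

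Let $f,g$ be linear functionals of $y_0,\dots,y_{t-1}$, and let $p\neq0$. The choice $\hat x_t^\pm=(g/\|p\|^2\mp f/4)\,p$ gives the *product query*
$$Y=f\cdot(p^\top x_t-g).\tag{2.3}$$
For $n\ge2$, the common stages can accumulate $f$ and $g$ in two coordinates. For $n=1$, it suffices that their parts involving $y_0,\dots,y_{t-2}$ be linearly dependent, which holds in all our uses.

## 3. Information Rate of the Oracle

We say that $\mathcal P$ has *block size* $d$ if, for some invertible $P$, the matrices $PAP^{-1}$, $PWP^\top$ and $PX_0P^\top$ are block diagonal for a common partition into blocks of size at most $d$. No condition is placed on $C$, and $d=n$ is always allowed.

Let $\Theta$ be uniform on $[-\eta,\eta]^{n\times n}$, where $\eta>0$ is any number small enough that $\|\Theta P\|\le1/2$ always holds. With $T=\mathbf I+\Theta P$, define
$$\mathcal P_\Theta:=(TAT^{-1},\,CT^{-1},\,TWT^\top,\,V,\,TX_0T^\top).$$
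This plant has state $Tx_t$ and the same outputs and spectrum as $\mathcal P$. The learner may know everything except $\Theta$.

**Theorem 3.1.** *There is a universal constant $c_1$ such that the private randomness and the answers of any learner making at most $Q$ queries to $\mathcal P_\Theta$ carry at most $c_1Q\log(2d)$ nats of information about $\Theta$.*

The proof is in Appendix A. The bound is amortized, since a single answer can be very informative when the posterior is spread over many scales. Comparing it with the information that tracking requires gives the converse.

**Theorem 3.2.** *Suppose that a learner makes at most $Q$ queries to $\mathcal P_\Theta$. Suppose also that, with probability at least $2/3$ over $\Theta$ and training, it returns an estimator of the state at time $N\geq1$ with mean-square error at most $b$. Then*
$$Q\ \ge\ \frac{2n}{3c_1\log(2d)}\Big(N\,h(A)-\frac n2\log b-c\Big),\tag{3.1}$$
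*where $c$ depends only on $\mathcal P$, $P$ and $\eta$.*

We defer the proof to Appendix B. The estimator may be any function of the outputs, and the leading term is unchanged even if $b=e^{o(N)}$. In particular, a budget of $\tilde O(\epsilon^{-2})$ queries cannot guarantee tracking for more than $\tilde O(\epsilon^{-2})$ steps.

**Remark 3.3.** Both theorems extend to two other oracles, for rollouts of length at most $H$. For the difference of the cumulative costs of two arbitrary linear filters, replace $d$ by $dH$. For the cumulative cost of a single filter, replace $d$ by $nH$. See Appendix A.

## 4. Convergence and Sample Complexity

### 4.1 Algorithm Design

**Assumption 4.1.**

1. $A$ is unstable and has no eigenvalue on the unit circle.
2. The columns of the matrices $\mathbb E[x_ty_s^\top]$, $0\le s<t$, together span $\mathbb R^n$.
3. The learner knows a number $\kappa$ with $\|A\|,\|C\|\le\kappa$ and $\kappa^{-1}\mathbf I\le W,V,X_0\le\kappa\mathbf I$.

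The span in item 2 is $A$-invariant and contains the columns of every Kalman gain. Hence item 2 holds if the optimal filter is controllable, as assumed in [4]. It also holds if all eigenvalues are unstable. Otherwise some $p^\top x_t$ would be unpredictable and have unbounded variance, although the KF error is bounded.

The algorithm first builds a coarse model. This yields features $s_{j,t}\in\mathbb R^{n_j}$, linear in past outputs, that isolate the modes of modulus $e^{a_j}$. It then learns the coefficients of these features to exponential precision, in the spirit of a zooming quantizer [15].

The difficulty is that errors in the other coefficients act as noise on the one being learned. An error $e^{-b_i}$ in coefficient $i$ contributes about $e^{a_it-b_i}$ at rollout length $t$. We make the lines $t\mapsto a_it-b_i$ tangent to a parabola, so that each dominates at its own length, and we lower them together. With $\hat a_j$ taken from the coarse model, set
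$$t_j:=\Big\lceil N\Big(1+\frac{\hat a_j}{\hat a_1}\Big)\Big\rceil,\qquad b_j:=N\Big(\hat a_j+\frac{\hat a_j^2}{2\hat a_1}\Big).\tag{4.1}$$

**Algorithm 1.** *Input:* $N,\epsilon,\kappa$. Replace $N$ by $\max\{N,\lceil\log^2\epsilon\rceil\}$.

1. *Coarse model.* Estimate the entries of $\mathbb E[x_{t+1}y_s^\top]$ and $\mathbb E[y_ty_s^\top]$ for $0\le s\le t\le n^2+n$, repeating each product query $\lceil\epsilon^{-2}+\sqrt N\rceil$ times. Choose a model within the bounds $\kappa$ whose moments are closest to these estimates. Let $\hat L$ be its Kalman gain, and put $F_0:=\hat A-\hat L\hat C$.
2. *Features.* Form $s_t=(s_{1,t},\dots,s_{r,t})$ by (C.2). Compute an estimate $\hat Z_j$ of $\operatorname{Cov}(s_{j,t_j})$ by (C.5), and write $\tilde s_j:=\hat Z_j^{-1/2}s_{j,t_j}$.
3. *Gradient steps.* Let $q_t$ range over the $2n$ coordinates of $x_t$ and $x_{t+1}-\hat Ly_t$. For each, initialize a row $\theta=[\theta_1\cdots\theta_r]=0$. In rounds $\ell=\lceil2b_1\rceil-1,\dots,0$, do the following simultaneously for all $j$ with $\ell<2b_j$:
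   - Estimate each coordinate of $\mathbb E[\tilde s_j(q_{t_j}-\theta s_{t_j})]$ by averaging $128n_j$ product queries, obtaining $\hat g_j$.
   - Set $\theta_j\leftarrow\theta_j+\hat g_j^\top\hat Z_j^{-1/2}$.
4. *Output.* Stack the rows for $x_t$ into $\hat K$ and the other rows into $\hat K'$. Return
$$B_L=\hat L,\qquad A_L=F_0+(\hat K'-F_0\hat K)\hat K^\dagger.$$

Step 3 is a preconditioned two-point gradient method. The algorithm declares failure if any step is undefined.

### 4.2 Sample Complexity

**Theorem 4.2.** *Let Assumption 4.1 hold and let $\delta\in(0,1)$. There are $c,\epsilon_0>0$, depending only on $\mathcal P,\kappa,\delta$, such that the following holds for all $N\ge1$ and $0<\epsilon\le\epsilon_0$. With probability at least $1-\delta$, Algorithm 1 returns a $(c\epsilon,N)$-accurate filter after at most*
$$800\,n\,h_2(A)\,N+c\,\epsilon^{-2}$$
*queries, each of length $O(N+\log^2\epsilon)$.*

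The proof is in Appendix C. The horizon and the accuracy enter additively. The coefficient of $N$ does not depend on the noise levels, the spectral gaps or the degree of observability. The order $\epsilon^{-2}$ is also necessary, by a standard two-plant argument given in Appendix B.

Call a spectrum *generic* if its eigenvalues are simple, nonzero and off the unit circle, and two unstable eigenvalues share a modulus only when they are conjugate. Almost every matrix has such a spectrum, and then $h_2\le2h$.

**Corollary 4.3.** *Fix a generic unstable spectrum with entropy $h$, and let $\kappa$ be sufficiently large. Consider all plants with this spectrum that satisfy Assumption 4.1. Call $R$ achievable if one learner, on each such plant and with probability tending to one as $N\to\infty$, returns an $(N^{-1/5},N)$-accurate filter within $RN$ queries. The infimum $R^*$ of the achievable rates satisfies*
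$$\frac{1}{3c_1\log2}\,nh\ \le\ R^*\ \le\ 1600\,nh .$$

Thus each additional step of tracking costs $\Theta(nh)$ queries. The proof is in Appendix D.

## 5. Examples

We evaluate the two systems of [1] analytically, with centered initial states.

The scalar system has $A=2$, $C=W=V=1$ and $X_0=5$. If $A_L$ is off by $10^{-3}$ and $B_L$ is exact, (2.1) gives an additional root-mean-square error of about $1.43\cdot10^{-3}\cdot2^t$. This exceeds the KF's own error, $2.06$, at $t=11$, and is about $1500$ at $t=20$. Here $nh(A)=\log2$.

The two-dimensional system has eigenvalues approximately $10.099$ and $9.901$, so $nh(A)\approx9.2$. Both systems satisfy Assumption 4.1 and have block size at most two, so our bounds match on them up to universal constants.

## 6. Discussion and Future Directions

The converse depends on each rollout yielding one number. Suppose that $n=1$ and both costs are revealed. With a very large perturbation in (2.3), their sum gives $f^2$ to high relative accuracy, while their difference gives $f\cdot(x_t-g)$. The ratio cancels the random amplitude of the trajectory. By (C.3) and (C.4), two rollouts of length about $2N$ can then replace Step 3. We have not determined the rate for this stronger oracle in higher dimensions.

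Several other questions remain open. We do not know whether the factor $\log(2d)$ is needed for plants with correlated modes, or whether $h$ or $h_2$ is correct when many eigenvalues share a modulus. The upper bound excludes eigenvalues on the unit circle. Finally, our results count queries only: we do not bound the computation in Step 1, and $\epsilon_0$ may be very small.

## 7. Conclusion

On an unstable system, the cost of learning a filter depends on how long it must remain accurate. For the two-point oracle and a generic spectrum, the minimax cost per step is the state dimension times the topological entropy, up to universal constants.

## Appendix

### A. Proof of Theorem 3.1

Partition $\mathbb R$ into the *cells* $\{0\}$ and $\pm[2^i,2^{i+1})$, $i\in\mathbb Z$.

**Lemma A.1.** *There is a universal $c_2\ge1$ such that every affine function $\lambda$ of a uniform point in a convex body satisfies $\sum_{\text{cells }S}\mathbb P(\lambda\in S)^{1/2}\le c_2$.*

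*Proof.* We may assume $\sigma:=\|\lambda\|_{L^2}>0$. The degree-one case of [18] states that $\mathbb P(|\lambda|\le\alpha\sigma)\le c_3\alpha$ for all $\alpha>0$, with $c_3$ universal. Together with Chebyshev's inequality, this bounds the probability of each cell of index $i$ by $\min\{c_32^{i+1}/\sigma,\ \sigma^24^{-i}\}$. Summing square roots over $2^i\le\sigma$ and over $2^i>\sigma$ gives two bounded geometric series. ∎

**Step 1: the form of an answer.** We may assume that there are exactly $Q\geq1$ queries and that $u\not\equiv0$ in each, since other queries return zero.

Realize $\mathcal P_\Theta$ using the noises of $\mathcal P$. For a fixed query, $u$ and $\bar x$ do not depend on $\Theta$. Hence
$$Y=u^\top(Tx_t-\bar x)=\xi^\top M(\Theta)\xi,$$
where $\xi$ is a standard Gaussian vector and $M(\Theta)$ is symmetric and affine in $\Theta$. The noise $w_{t-1}$ enters only through $u^\top Tw_{t-1}$, so $\nu:=\|M(\Theta)\|_F>0$.

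Write the blocks of $Px_t$ as $\Phi_j\xi$, and let $\Theta_j$ be the corresponding column blocks of $\Theta$. With $u=U\xi$, the matrix $M(\Theta)-M(0)$ is the symmetric part of $\sum_jU^\top\Theta_j\Phi_j$.

The blocks $\Phi_j\xi$ are independent. Therefore the orthogonal projectors $\Lambda_j$ onto the row spaces of the $\Phi_j$ are mutually orthogonal, and each has rank at most $d$. It follows that $\mu_j:=\operatorname{Tr}(\Lambda_jM(\Theta))$ depends only on $\Theta_j$, and that
$$\operatorname{Tr}M=\text{const}+\sum_j\mu_j,\qquad \sum_j\mu_j^2\le d\sum_j\|\Lambda_jM\Lambda_j\|_F^2\le d\nu^2.\tag{A.1}$$

**Step 2: side information.** After query $k$ is chosen, draw three independent standard Gaussian matrices $\Omega_1,\Omega_2,\Omega_3$. Add them to the transcript, together with the cells containing $\lambda_i:=\langle\Omega_i,M(\Theta)\rangle$. The learner ignores these additions.

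Let $\mathcal G_k$ be the transcript at this point, just before $Y_k$, including the private randomness. Let $\mathcal T$ be the final transcript. It suffices to bound $\mathcal I:=I(\Theta;\mathcal T)$.

Let $\tau^2$ be the sum of the squared distances of the three cells from zero. Then $\tau$ is determined by $\mathcal G_k$, and $\tau^2\le\sum_i\lambda_i^2\le4\tau^2$. Given $\Theta$ and the query, $\sum_i\lambda_i^2$ has the law of $\nu^2\chi_3^2$. Since $\mathbb E\chi_3^2=3$ and $\mathbb E[1/\chi_3^2]=1$, Jensen's inequality gives
$$\mathbb E\log\frac{\mathbb E[\nu^2|\mathcal G_k]}{\nu^2}\le\log\mathbb E\frac{\nu^2}{\tau^2}+\log\mathbb E\frac{\tau^2}{\nu^2}\le\log12.\tag{A.2}$$

**Step 3: information in the answers.** Condition on a value of $\mathcal G_k$. Let $y$ be a median of $Y=Y_k$, and put
$$\phi:=\operatorname{sign}(Y-y),\qquad J_k:=\sum_jI(\Theta_j;\phi)\le n\log2 .$$
The law of $Y$ is continuous, so $\mathbb E\phi=0$. By (A.1),
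$$\mathbb E|Y-y|=\mathbb E[Y\phi]=\mathbb E[(Y-\operatorname{Tr}M)\phi]+\sum_j\mathbb E\big[\mu_j\,\mathbb E(\phi|\Theta_j)\big].$$
We have $\operatorname{Var}(Y|\Theta)=2\nu^2$, and Pinsker's inequality gives $\mathbb E[\mathbb E(\phi|\Theta_j)^2]\le2I(\Theta_j;\phi)$. Cauchy–Schwarz and (A.1) then yield
$$\mathbb E|Y-y|\le\sqrt{2\mathbb E\nu^2}\,\big(1+\sqrt{dJ_k}\big).$$

The maximum-entropy property of the Laplace law gives $\mathsf H(Y)\le\log(2e\,\mathbb E|Y-y|)$. Given $\Theta$, the answer is a weighted sum of independent $\chi_1^2$ variables whose squared weights sum to $\nu^2$. The entropy power inequality and $\mathsf H(\chi_1^2)>0$ give $\mathsf H(Y|\Theta)\ge\mathbb E\log\nu$.

Subtract these bounds, average over $\mathcal G_k$, and use (A.2) and $2e\sqrt{24}<27$ to obtain
$$I(\Theta;Y_k|\mathcal G_k)\le\log27+\mathbb E\log\big(1+\sqrt{dJ_k}\big).\tag{A.3}$$
In particular, $B:=\sum_kI(\Theta;Y_k|\mathcal G_k)$ is finite.

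The chain rule and the prior independence of the $\Theta_j$ give
$$\sum_k\mathbb EJ_k\le\sum_jI(\Theta_j;\mathcal T)\le\mathcal I .$$
By concavity, (A.3) therefore implies
$$B\le Q\log\Big(27\big(1+\sqrt{d\,\mathcal I/Q}\big)\Big).\tag{A.4}$$

**Step 4: the cost of the side information.** Let $\mathbb P$ be the law of $(\Theta,\mathcal T)$, and let $\pi$ be the prior. Define $\tilde{\mathbb P}$ by the same procedure, except that $Y_k$ is drawn from $\mathbb P(Y_k\in\cdot\,|\mathcal G_k)$ without further reference to $\Theta$. These conditional laws are extended arbitrarily to null histories. The chain rule gives $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=B$.

Under $\tilde{\mathbb P}$, only the cells convey information. Each restricts an affine function of $\Theta$ to an interval, so the posterior is always uniform on a convex set. Let $\mathcal K$ be the final set. Applying Lemma A.1 to each of the $3Q$ cell revelations gives
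$$\tilde{\mathbb E}\big[\pi(\mathcal K)^{-1/2}\big]\le c_2^{3Q}.$$
The Donsker–Varadhan inequality transfers this to $\mathbb P$:
$$\tfrac12\,\mathbb E\log\frac1{\pi(\mathcal K)}\le B+3Q\log c_2 .$$

The density of $\tilde{\mathbb P}$ with respect to $\pi\otimes\tilde{\mathbb P}_{\mathcal T}$ is $\mathbf 1\{\Theta\in\mathcal K\}/\pi(\mathcal K)$. Hence
$$\mathcal I\le\mathrm{KL}(\mathbb P\|\pi\otimes\tilde{\mathbb P}_{\mathcal T})=B+\mathbb E\log\frac1{\pi(\mathcal K)}\le3B+6Q\log c_2 .$$
Thus $z:=\mathcal I/Q$ is finite. By (A.4),
$$z\le\tfrac32\log d+3\log(1+\sqrt z)+3\log27+6\log c_2 .$$
Since $3\log(1+\sqrt z)\le3\sqrt z\le(z+9)/2$, we obtain $z\le c_1\log(2d)$. ∎

*Proof of Remark 3.3.* For two arbitrary filters, $Y=\sum_{t=1}^Hu_t^\top(Tx_t-\bar x_t)$ is still affine in $\Theta$. Considering the last $t$ with $u_t\not\equiv0$ shows that $\nu>0$. Let $\Lambda_j$ project onto the span of the rows describing block $j$ at all $H$ times. Its rank is at most $dH$, and the rest of the proof is unchanged.

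For a single cost, $Y=\|M(\Theta)\xi\|^2$ with $M$ affine, nonzero and of rank at most $n(H+1)$. Use the same side information for this $M$. Given $\mathcal G_k$, the maximum-entropy property of the exponential law gives $\mathsf H(Y)\le\log(e\,\mathbb E\nu^2)$. Also,
$$\mathsf H(Y|\Theta)\ge\mathbb E\log\|M^\top M\|_F\ge\mathbb E\log\nu^2-\tfrac12\log(n(H+1)).$$
By (A.2), $B\le Q\log\big(12e\sqrt{n(H+1)}\big)$, and Step 4 applies. ∎

### B. Proof of Theorem 3.2

Fix an estimator $\hat x_N$. If $\|Tx_N-\hat x_N\|_{L^2}^2\le b$ for two values $\Theta,\Theta'$, the triangle inequality gives
$$\|(\Theta-\Theta')PX_N^{1/2}\|_F\le2\sqrt b .$$
The values of $\Theta$ for which this estimator succeeds therefore lie in an ellipsoid. Their prior probability is at most
$$v:=c'\,b^{n^2/2}(\det X_N)^{-n/2},$$
where $c'$ depends only on $n,P,\eta$.

Next, $X_N\ge W+A^NX_0(A^N)^\top\ge c''(\mathbf I+A^N(A^N)^\top)$ for some $c''>0$. Weyl's inequality between products of eigenvalues and products of singular values gives $\det(\mathbf I+A^N(A^N)^\top)\ge e^{2Nh(A)}$. Consequently,
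$$\log\frac1v\ge n\Big(Nh(A)-\frac n2\log b\Big)-O(1).$$
Fano's inequality and Theorem 3.1 give $\frac23\log(1/v)\le c_1Q\log(2d)+\log2$. This proves (3.1). ∎

*Necessity of $\epsilon^{-2}$.* Let $A\ne0$, and replace $W$ by $W+s\dot W$. Differentiating the Riccati equation gives
$$\dot\Sigma=A_L^*\dot\Sigma (A_L^*)^{\top}+\dot W,\qquad\dot L=A_L^*\dot\Sigma C^\top(V+C\Sigma^*C^\top)^{-1}.$$
Every symmetric $\dot\Sigma$ arises from some $\dot W$. Both $C$ and $A_L^*=A(\mathbf I+\Sigma^*C^\top V^{-1}C)^{-1}$ are nonzero, so we can arrange $\dot L\neq0$. For small $\epsilon$, some $s=O(\epsilon)$ then separates the two gains by more than $2\epsilon$.

For every query, the covariances of the $2n$-dimensional Gaussian vector $(u,x_t-\bar x)$ under the two plants agree within factors $1\pm O(s)$. Each answer thus contributes divergence $O(s^2)$. By Pinsker's inequality, succeeding on both plants with probability $2/3$ requires $\Omega(\epsilon^{-2})$ queries. ∎

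### C. Proof of Theorem 4.2

Replacing $N$ adds only $O(\log^2\epsilon)$ to the claimed count, so assume $N\ge\log^2\epsilon$. Small $\epsilon$ then forces large $N$. Put
$$\beta:=(\epsilon^{-2}+\sqrt N)^{-1/2},\qquad\gamma:=N^{-1/(4n)},$$
so that $\beta\le\epsilon$ and $\beta^{1/n}\le\gamma$. Asymptotic notation refers to $N\to\infty$. Its constants depend only on $\mathcal P,\kappa,\delta$ and are uniform on the events on which we condition.

**Step 1: the coarse model.** Each required moment is the mean of a product query of length $t+1$, or a difference of two such means. Indeed, take $p$ to be a coordinate vector, $f$ a coordinate of $y_s$, and $g$ either zero or a coordinate of $y_t$. By Chebyshev's inequality, all estimates have error $O(\beta)$ with probability at least $1-\delta/2$. Condition on this event. The moments of the fitted model are then within $O(\beta)$ of the true ones. We claim that
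$$\|\hat A-A\|+\|\hat C-C\|+\|\hat L-L^*\|=O(\beta).\tag{C.1}$$

Let $\chi$ be the characteristic polynomial of the map $X\mapsto AXA^\top$. The sequence $X_s$, and every constant sequence, satisfies the linear recurrence with polynomial $(z-1)\chi(z)$, of degree $n^2+1$. Moreover, $\mathbb E[x_ty_s^\top]=A^{t-s}X_sC^\top$ for $s<t$. Assumption 4.1 and Cayley–Hamilton therefore show that the block row
$$\Gamma:=\big[\mathbb E\,x_ty_s^\top\big]_{0\le s<t\le n^2+n}$$
has full row rank. The blocks of $A\Gamma$ and $C\Gamma$ are $\mathbb E[x_{t+1}y_s^\top]$ and $\mathbb E[y_ty_s^\top]$, and the same identities hold for the fitted model. Hence $(\hat A-A)\Gamma$ and $(\hat C-C)\Gamma$ are $O(\beta)$, which bounds the first two terms of (C.1).

For the true $(A,C)$, the listed moments are a fixed linear function of $(W,V,X_0)$. At $(\hat W,\hat V,\hat X_0)$, this function is within $O(\beta)$ of its true value. Applying its pseudoinverse gives covariances $(W',V',X_0')$, within $O(\beta)$ of the fitted ones, that reproduce the listed moments exactly. They are uniformly positive definite for small $\beta$.

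By the recurrence, these covariances reproduce $AX_sC^\top$ and $CX_sC^\top+V$ for all $s$, and hence the corresponding moments at all times. Those moments determine the time-varying Kalman gains. Thus $(A,C,W',V')$ has steady-state gain $L^*$, and smoothness of the gain proves (C.1).

**Step 2: the features.** Let $\Pi_j$ be the spectral projector of $A$ for modulus $e^{a_j}$, with range $E_j$. Let $\Pi_0$ be the projector for the stable eigenvalues.

By (C.1), the eigenvalues of $\hat A$ can be matched to those of $A$ within $O(\gamma)$. Sort their moduli exceeding one, and split the list at gaps larger than $1/\log N$. For large $N$, this recovers $r$ and the $n_j$. The largest log-modulus $\hat a_j$ in group $j$ satisfies $\hat a_j=a_j+O(\gamma)$.

Factor the characteristic polynomial of $\hat A$ into the factor for group $j$ and its cofactor. Let $p_j$ be the real polynomial of degree less than $n$ that is $1$ modulo the former and $0$ modulo the latter. Its coefficients solve a linear system that is nonsingular at $\hat A=A$, since the factors there are coprime. Therefore both $p_j(A)$ and $p_j(\hat A)$ equal $\Pi_j+O(\gamma)$.

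Let the rows of $R_j$ be an orthonormal basis of the range of $p_j(\hat A)$. Let $\mathsf O,\hat{\mathsf O}$ be the $n$-step observability matrices, and put $z_t:=(y_t,\dots,y_{t+n-1})$. Set
$$k:=\lceil N/\sqrt{\log N}\rceil,\qquad D:=(k+1)n=o(N).$$
Writing $p_j(z)^k=\sum_i\alpha_{ji}z^i$, define for $N\le t\le2N$
$$s_{j,t}:=R_j\hat{\mathsf O}^\dagger\sum_i\alpha_{ji}\,z_{t-D+i}.\tag{C.2}$$
This uses only outputs before time $t$.

Call a centered Gaussian vector *negligible* if its $L^2$ norm is at most $e^{o(N)}$. Since $\sum_i|\alpha_{ji}|\le e^{O(k)}$, expanding the dynamics over the window gives
$$s_{j,t}=S_jx_{t-D}+\text{negligible},\qquad S_j:=R_j\hat{\mathsf O}^\dagger\mathsf O\,p_j(A)^k .$$
The restrictions of $p_j(A)$ to the invariant subspaces $E_j$ and $\ker\Pi_j$ are $\mathbf I+O(\gamma)$ and $O(\gamma)$, respectively. Also, $R_j\hat{\mathsf O}^\dagger\mathsf O$ is within $O(\gamma)$ of an isometry on $E_j$. Hence the singular values of $S_j|_{E_j}$ are $e^{\pm O(\gamma N)}$, while
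$$\|S_j(\mathbf I-\Pi_j)\|\le e^{-\Omega(N\sqrt{\log N})}.$$
As $\|x_{t-D}\|_{L^2}\le e^{O(N)}$, we conclude that $s_{j,t}=S_j\Pi_jx_{t-D}+\text{negligible}$.

Define $K_j:=A^D(S_j|_{E_j})^{-1}$, $K:=[K_1\cdots K_r]$ and $G:=A-\hat LC$. Each $K_j$ has range $E_j$, and these subspaces are linearly independent. So $K$ has full column rank, with $\|K\|,\|K^\dagger\|\le e^{o(N)}$. Both $x_t-A^Dx_{t-D}$ and $A^D\Pi_0x_{t-D}$ are negligible. Since $x_{t+1}-\hat Ly_t=Gx_t+w_t-\hat Lv_t$, we obtain
$$x_t=Ks_t+\text{negligible},\qquad x_{t+1}-\hat Ly_t=GKs_t+\text{negligible}.\tag{C.3}$$

By the Jordan form and $X_0>0$, the covariance of $\Pi_jx_{t-D}$ on $E_j$ has eigenvalues $e^{2a_j(t-D)}N^{\pm O(1)}$. This dominates the negligible term because $t\ge N$. Thus all eigenvalues of $\operatorname{Cov}(s_{j,t})$ have the form
$$\exp\big(2a_j(t-D)\pm O(\gamma N)\big)=e^{2a_jt+o(N)}.\tag{C.4}$$

**Step 3: the preconditioners.** Let $Z:=\operatorname{Cov}(s_{j,t_j})$, and initialize
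$$\hat Z=\exp\big(2\hat a_j(t_j-D)+\sqrt\gamma N\big)\mathbf I .$$
By (C.4), $Z\le\hat Z\le e^{2\sqrt\gamma N}Z$.

Repeat the following $\lceil\sqrt\gamma N\rceil$ times. Let $\tilde s=\hat Z^{-1/2}s_{j,t_j}$, with covariance $M\le\mathbf I$. Estimate each entry $M_{ab}$ by averaging $\lceil\log^2N\rceil$ product queries with $f=\tilde s^{(a)}$, $g=-\tilde s^{(b)}$ and $\|p\|=e^{-N^2}$. Symmetrize to obtain $\hat M$, and update
$$\hat Z\leftarrow\hat Z^{1/2}(\hat M+\mathbf I/40)\hat Z^{1/2}.\tag{C.5}$$

Each answer is a product of Gaussians of bounded variance, with mean $M_{ab}+o(1)$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$, we have $\|\hat M-M\|\le1/40$ in every repetition. On this event,
$$Z\le\hat Z_{\rm new}\le Z+\hat Z/20 .$$
Since $20>e^2$, the final estimate satisfies $Z\le\hat Z_j\le\frac87Z$. Condition on this event for all $j$. This step uses $O(\sqrt\gamma N\log^2N)=o(N)$ queries.

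**Step 4: the gradient steps.** Fix a target. By (C.3), $q_t=\theta^*s_t+\zeta_t$, where $\theta^*$ is a row of $K$ or $GK$ and $\zeta_t$ is negligible. Put
$$\Delta_j:=(\theta_j^*-\theta_j)\hat Z_j^{1/2},\qquad\omega_j:=e^{a_jt_j-b_j}.$$
In this step, $L^2$ norms also average over earlier gradient queries. We claim that after round $\ell$,
$$\|\Delta_j\|_{L^2}\le e^\ell\omega_j\quad\text{for all }j.\tag{C.6}$$

If $\ell\ge2b_j$, then $\theta_j$ is still zero, and
$$\|\Delta_j\|\le e^{a_jt_j+o(N)}\le e^{2b_j}\omega_j\le e^\ell\omega_j.$$
This also starts the induction at $\ell=\lceil2b_1\rceil$.

Now suppose that (C.6) holds at level $\ell+1$ and that group $j$ is updated. Its residual is
$$q_{t_j}-\theta s_{t_j}=\Delta_j\tilde s_j+\psi_j,\qquad\psi_j:=\zeta_{t_j}+\sum_{i\ne j}\Delta_i\hat Z_i^{-1/2}s_{i,t_j}.$$
Let $M_j:=\operatorname{Cov}(\tilde s_j)$, so that $\frac78\mathbf I\le M_j\le\mathbf I$. Conditionally on the past, the updated error $\Delta_j'$ has mean
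$$\Delta_j(\mathbf I-M_j)-\mathbb E[\psi_j\tilde s_j^\top].$$
The norm of the second term is at most the conditional $L^2$ norm of $\psi_j$.

The variance of a product of two centered jointly Gaussian variables is at most twice the product of their variances. Thus the conditional mean-square sampling error of $\hat g_j$ is at most $1/64$ of the residual's conditional variance. The triangle inequality gives
$$\|\Delta_j'\|_{L^2}\le\tfrac14\|\Delta_j\|_{L^2}+\tfrac98\|\psi_j\|_{L^2}.\tag{C.7}$$

By (C.4) and the induction hypothesis, the term of $\psi_j$ with index $i$ has $L^2$ norm at most $e^{\ell+1}e^{a_it_j-b_i+o(N)}$. The schedule (4.1) satisfies
$$a_it_j-b_i=\frac{N}{2a_1}\big(a_j^2-(a_i-a_j)^2\big)+o(N).$$
Hence $\omega_j=e^{Na_j^2/(2a_1)+o(N)}$, and $\|\psi_j\|_{L^2}\le e^{-\Omega(N)}e^{\ell+1}\omega_j$. Since $1/4<1/e$, (C.7) proves (C.6).

At $\ell=0$, (C.4) and (C.6) give $\|\theta_j^*-\theta_j\|_{L^2}\le e^{-b_j+o(N)}$. Let $\sigma:=a_r^2/(4a_1)$, so that $b_j\ge(a_j+2\sigma)N-o(N)$. By Markov's inequality, with probability $1-o(1)$,
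$$\|\hat K_j-K_j\|+\|\hat K_j'-GK_j\|\le e^{-(a_j+\sigma)N}\quad\text{for all }j.\tag{C.8}$$

Because $2b_j\le3N\hat a_j$, the number of queries in this step is
$$2n\sum_j128\,n_j^2\lceil2b_j\rceil\le768\,n\,h_2(A)N+o(N).$$
Steps 1 and 3 add $O(\epsilon^{-2})+o(N)$, which gives the claimed count. The total failure probability is at most $\delta/2+o(1)\le\delta$.

**Step 5: the returned filter.** On the event (C.8), $\hat K$ has full column rank and $\|\hat K^\dagger\|\le e^{o(N)}$. Thus $A_L\hat K=\hat K'$, and
$$A_L-G=(F_0-G)(\mathbf I-\hat K\hat K^\dagger)+(\hat K'-G\hat K)\hat K^\dagger .$$
The first term is $O(\beta)$ by (C.1). The second has norm at most $e^{-\sigma N+o(N)}$, which is at most $\epsilon$ because $N\ge\log^2\epsilon$. Hence $A_L-G$, $A_L-A_L^*$ and $B_L-B_L^*$ are all $O(\epsilon)$.

On the unstable subspaces the error is much smaller. Indeed,
$$(A_L-G)K_j=A_L(K_j-\hat K_j)+(\hat K_j'-GK_j),$$
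so $\|(A_L-G)\Pi_j\|\le e^{-(a_j+\sigma)N+o(N)}$. For $t\le N$, we have $\|\Pi_jx_t\|_{L^2}\le e^{a_jN+o(N)}$ and $\|\Pi_0x_t\|_{L^2}=O(1)$. Therefore
$$\max_{t\le N}\|(A_L-G)x_t\|_{L^2}=O(\epsilon).$$

Finally, let $e_t^*=x_t-\hat x_t^*$, which is bounded in $L^2$. By (2.1),
$$e_{t+1}-e_{t+1}^*=A_L(e_t-e_t^*)+(A_L-A_L^*)e_t^*+(G-A_L)x_t-(\hat L-L^*)v_t,$$
with $e_0=e_0^*$. The last three terms are $O(\epsilon)$ in $L^2$ for $t\le N$. Since $A_L$ is close to the stable matrix $A_L^*$, we have $\sum_{i\ge0}\|A_L^i\|=O(1)$. It follows that $\max_{t\le N}\|\hat x_t-\hat x_t^*\|_{L^2}=O(\epsilon)$. ∎

### D. Proof of Corollary 4.3

For the upper bound, run Algorithm 1 with $\epsilon=N^{-1/4}$. The algorithm does not depend on $\delta$, and $h_2\le2h$. Theorem 4.2 therefore shows that every $R>1600nh$ is achievable.

For the lower bound, let $A$ be a real normal matrix with the given spectrum that is block diagonal with blocks of size at most two. Choose $C$ to make $(C,A)$ observable, which is possible because the eigenvalues are simple. Take identity covariances, so that $d\le2$.

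The span in Assumption 4.1 contains the columns of $A^tC^\top$ for all $t\ge1$. Since $A$ is invertible and $A^\top$ is a polynomial in $A$, it also contains those of $(A^\top)^tC^\top$ for all $t\ge0$. By observability, it is $\mathbb R^n$. Hence, for large $\kappa$, every $\mathcal P_\Theta$ belongs to the class considered.

Let $R$ be achievable, and stop the corresponding learner after $RN$ queries. By dominated convergence, its success probability averaged over $\Theta$ tends to one. The KF of $\mathcal P_\Theta$ outputs $T\hat x_t^*$, so success implies a mean-square error bounded uniformly in $N$ and $\Theta$. Dividing (3.1) by $N$ and letting $N\to\infty$ gives
$$R\ge\frac{2nh}{3c_1\log4}=\frac{nh}{3c_1\log2}.\qquad∎$$
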